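\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Majority Vote over Fast Rayleigh Fading without CSI: A Sharp Threshold at $K/\log_2K$ Channel Uses with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this study, we determine how many channel uses over-the-air computation (AirComp) needs to deliver the majority votes (MVs) of $K$ edge devices (EDs) when no node has channel state information (CSI). The setting is a single-antenna uplink with independent Rayleigh fading on every channel use, an average power constraint, a fixed signal-to-noise ratio, error-free feedback, and $q\gg\log K$ votes per ED. For independent uniform votes, we prove that the expected fraction of wrong MVs can be driven to zero as $K\to\infty$ with $(1+o(1))K/\log_2K$ channel uses per MV, and that no protocol achieves this with a smaller leading constant. The proposed scheme also works for arbitrary votes and unknown path gains of bounded ratio, where it returns every tally with mean-squared error $o(K)$. Each channel use is thus worth $\log_2K$ votes, although the sum capacity grows only as $\log\log K$. For sums of independent and identically distributed real data, we obtain the corresponding threshold for every finite alphabet and the exact high-rate distortion exponent for Gaussian data.
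\end{abstract}

\section{Introduction}
Federated edge learning (FEEL) requires an edge server (ES) to combine long update vectors from many edge devices (EDs). In distributed training by majority vote (MV) with sign stochastic gradient descent (signSGD) \cite{Bernstein}, the ES needs one bit per coordinate, namely the sign chosen by most EDs. Over-the-air computation (AirComp) obtains this bit from superposed signals \cite{Nazer,Zhu}, but it ordinarily relies on channel state information (CSI) at the EDs. \c{S}ahin, Everette, and Hoque \cite{Sahin} removed this requirement with an MV based on frequency-shift keying (FSK-MV), in which the ES compares the energies on two resources. As they point out, the outcome is random even without noise. If $K^+$ of $K$ equally strong EDs vote for $1$, the noiseless detector returns $1$ with probability $K^+/K$, which is close to a coin flip in a close vote. They also show by simulation that imperfect power control biases the outcome toward nearby EDs. This leaves a basic question: what does it cost to obtain the \emph{true} MV without CSI?

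In the literature, CSI-free AirComp is mainly studied through specific encoders. Sums are estimated from received energies in \cite{Goldenbaum,Wen}, and a general framework for such estimators is given in \cite{Dahl}. In \cite{Azimi}, the sum is inferred from the number of idle resources, which removes the need for average channel gains under ideal activity detection. The errors of these estimators decay as the inverse square root of the number of resources. Hence, resolving a typical margin of $\sqrt K$ votes takes on the order of $K$ resources or more per coordinate. In \cite{Mergen,Qiao,Ngo}, the EDs share a codebook and the ES estimates the histogram of the transmitted symbols. Limits that hold for all encoders are known for noiseless collocated networks \cite{Giridhar}, for the non-fading Gaussian channel \cite{Lee}, and for fading with global CSI \cite{Jeon}. We are not aware of a published result of this kind that identifies the cost of the MV without CSI.

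In this study, we answer the question to first order for independent Rayleigh fading on every channel use, with feedback and an average power constraint. For many coordinates and independent uniform votes, the threshold for a vanishing error rate is $K/\log_2K$ channel uses per MV. The scheme lets the ES hear about one anonymous ED per channel use, and each such event conveys about $\log_2K$ votes. The converse allows arbitrary coding across coordinates and arbitrary interaction. Its main step is an exact simulation of the fading channel in which a random fraction $\alpha$ of the EDs send separate messages, and only about $\alpha/(1-\alpha)$ of these messages per channel use are non-empty.

Several ingredients come from earlier work. The saving due to anonymity is the principle of unsourced random access \cite{Polyanskiy}, which is applied to aggregation in \cite{Qiao,Ngo}. Selecting a device through its power level appears in \cite{Yim}, repeating a segment after a failed check in \cite{Schulman}, and the martingale counting estimator in \cite{Ting}. The converse uses the Poisson-mixture description of thermal light \cite{Goodman} and the product structure of transcripts from communication complexity \cite{BarYossef}.

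\emph{Notation:} Logarithms and entropies are in base $2$. $\E[\cdot]$, $\Prob[\cdot]$, and $\mathbb{I}[\cdot]$ denote expectation, probability, and the indicator function. $\mathcal{CN}(0,S)$ is the circularly symmetric complex Gaussian distribution with variance $S$, and $\Phi$ is the standard normal distribution function.

\section{System Model}
\subsection{Scenario}
Consider $K$ single-antenna EDs and a single-antenna ES. The average signal-to-noise ratio (SNR) of the $k$th ED is $P_k\in[P,\Gamma P]$. The constant $\Gamma\ge1$ describes the misalignment that remains after power control. The proposed scheme uses only $P$ and $\Gamma$, whereas the converse holds even if all nodes know every $P_k$.

\subsection{Signal Model}
On channel use $t\in\{1,\dots,N\}$, the ES receives
\begin{equation}
r_t=\sum_{k=1}^K\sqrt{P_k}\,h_{k,t}x_{k,t}+n_t, \label{eq:channel}
\end{equation}
where all $h_{k,t}$ and $n_t$ are independent $\mathcal{CN}(0,1)$ variables that no node observes. Given the inputs, $r_t$ is $\mathcal{CN}(0,S_t)$, where
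\begin{equation}
S_t=1+\sum_{k=1}^KG_{k,t},\qquad G_{k,t}\triangleq P_k|x_{k,t}|^2. \label{eq:S}
\end{equation}
In particular, $|r_t|^2$ is exponential with mean $S_t$.

In a \emph{protocol}, $x_{k,t}$ is any function of $k$, the data of the $k$th ED, the past outputs $r_1,\dots,r_{t-1}$, and a seed $\omega$. The seed is independent of the data and the channel, and it contains all private and shared randomness. Every ED must satisfy $\sum_t|x_{k,t}|^2\le N$. The output of the ES is any function of $r_1,\dots,r_N$ and $\omega$.

\subsection{Computation Model}
The $k$th ED holds $X_k=(X_{k,1},\dots,X_{k,q})$, and the tally of the $i$th coordinate is $T_i\triangleq\sum_kX_{k,i}$. For voting, $X_{k,i}\in\{-1,1\}$, $K$ is odd, and the MV is $\sign(T_i)$. The \emph{error rate} of the decisions $\hat v_i$ is $\frac1q\sum_i\Prob[\hat v_i\ne\sign(T_i)]$.

For independent and identically distributed (IID) real entries with finite variance, the \emph{distortion} of the estimates $\hat T_i$ is
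\begin{equation}
\Delta\triangleq\frac1{Kq}\sum_{i=1}^q\E[(\hat T_i-T_i)^2].
\end{equation}
Let $D(\cdot)$ be the squared-error distortion-rate function of one entry $X$. We use three standard facts \cite{Berger}. First, $D$ is convex, non-increasing, and continuous on $(0,\infty)$. Second, $\E[\Var(X|Z)]\ge D(I(X;Z))$ for every $Z$. Third, for every $R>0$, vector quantizers with at most $2^{dR}$ cells in dimension $d$ approach the distortion $D(R)$ per entry as $d\to\infty$.

All limits are taken in the following regime, which includes every fixed SNR.
\begin{assumption}[Large network]\label{as:regime}\rm
$K\to\infty$, $\Gamma$ is fixed, and $q/\log K\to\infty$. Also, $KP\ge K^{\kappa}$ for a constant $\kappa>0$, and $\log\log(KP)=o(\log K)$.
\end{assumption}
We measure the resources by
\begin{equation}
\rho\triangleq\lim_{K\to\infty}\frac{N\log K}{Kq}\in(0,\infty).
\end{equation}

\section{Scan-Based Majority Vote}
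The scheme is built from a routine that estimates a histogram. Fix $\eta\in(0,1)$ and set
\begin{equation*}
\ell=\lceil\log K\rceil,\quad B=\lceil4/\eta\rceil,\quad W=\lceil10\Gamma B^2\rceil,\quad\Lambda=\ell^8.
\end{equation*}
Each ED holds a symbol $a\in\{1,\dots,J\}$, where $J\le K/\ell^3$, and $K_a$ is the number of EDs that hold $a$. For voting, a symbol is a block of $\lfloor\log(K/\ell^3)\rfloor$ votes.

\subsection{Edge Device - Transmitter}
An ED transmits with \emph{strength} $s$ by setting $|x_{k,t}|^2=s/P$, so that $G_{k,t}\in[s,\Gamma s]$. There are three kinds of transmissions.

\subsubsection{Sounding}
Each symbol $a$ is given $\ell^2$ channel uses, on which its holders transmit with strength $1$. The ES then announces an integer $M_a$ and reserves $M_a$ \emph{positions} for $a$. The positions of all symbols form one list $1,\dots,M$, where $M=\sum_aM_a$. Each ED independently chooses one position of its own symbol uniformly at random, and keeps it.

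\subsubsection{Scanning}
The ES maintains a public pointer $p$, initially $0$. A scanning step takes one channel use. An ED at position $p+j$, $1\le j\le W$, transmits with strength $\Lambda^{W+1-j}$, and all other EDs are silent. The first occupied position in this window therefore dominates the received energy.

\subsubsection{Checking}
The steps are grouped into batches of $\ell^3$, and each batch is followed by $\ell^2$ check uses. An ED \emph{complains}, by transmitting with strength $8$ on these uses, if the pointer reached or passed its position during the batch and the ES did not mark that position.

An ED falls silent if a transmission would take its total $\sum_t|x_{k,t}|^2$ in the routine above $K$.

\subsection{Edge Server - Receiver}
After sounding, the ES sets $M_a=\lceil2B\bar e_a\rceil$, where $\bar e_a$ is the average of $|r_t|^2$ over the channel uses of $a$.

In a scanning step, the ES rounds $\log_\Lambda|r_t|^2$ to the nearest element $\hat\lambda$ of $\{0,\dots,W\}$ and announces it. If $\hat\lambda\ge1$, it marks the position $p+W+1-\hat\lambda$ and moves the pointer there. If $\hat\lambda=0$, it advances the pointer by $W$. Once $p\ge M$, the remaining steps of the batch are idle.

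If the average energy on the check uses exceeds $3$, the ES erases the marks of the batch, restores the pointer, and repeats the batch. Otherwise, it accepts the batch. The routine ends when an accepted batch has $p\ge M$, or after $\lfloor(1+\eta)K\rfloor$ channel uses, whichever comes first.

Finally, if $u_a$ positions of the symbol $a$ are marked, the ES estimates $K_a$ as
\begin{equation}
\hat K_a=\min\Big\{2K,\ \sum_{j=0}^{u_a-1}\frac{M_a}{M_a-j}\Big\}. \label{eq:est}
\end{equation}
The sum in \eqref{eq:est} compensates for EDs that choose the same position. It has to do so without bias, since even a small relative bias in a count of order $K$ would exceed a margin of order $\sqrt K$.

\begin{lemma}\label{lem:hist}\rm
Under Assumption~\ref{as:regime} and for sufficiently large $K$, the following holds for every assignment of symbols, all gains $P_k\in[P,\Gamma P]$, and every real function $\varphi$:
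\begin{align}
&\E\Big[\Big(\sum_a\varphi(a)(\hat K_a-K_a)\Big)^2\Big]\nonumber\\
&\qquad\le\eta\sum_a\varphi(a)^2K_a+\frac{\max_a\varphi(a)^2}{K}. \label{eq:hist}
\end{align}
\end{lemma}
\begin{IEEEproof}
We first follow the routine without its energy and time limits for at most $2K$ channel uses, and then show that the limits are not reached. Call a probability \emph{negligible} if it is at most $e^{-c\ell^2}$ for a constant $c>0$ that depends only on $\eta$ and $\Gamma$. A union of polynomially many such events has probability below $K^{-10}$ for large $K$. By the Chernoff bound, the average of $\ell^2$ independent exponential variables with mean $S$ lies in $[S/2,2S]$, except with negligible probability.

\emph{Sounding.} The mean energy for the symbol $a$ is between $1+K_a$ and $1+\Gamma K_a$. Hence, except with negligible probability,
\begin{equation}
B(1+K_a)\le M_a\le5B(1+\Gamma K_a)\quad\text{for all }a. \label{eq:Ma}
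\end{equation}
This gives $M\le10B\Gamma K$ and $M/W\le K/B$. Given \eqref{eq:Ma}, the number of EDs in a window is a sum of independent indicators with mean at most $W/B$. Thus, except with negligible probability, every window contains at most $\ell^2$ EDs.

\emph{Scanning.} Let $\lambda=W+1-j$ if $p+j$ is the first occupied position in the window, and let $\lambda=0$ if the window is empty. Then $\Lambda^\lambda\le S_t\le(1+\Gamma\ell^2)\Lambda^\lambda$. Given the past, we have
\begin{align*}
\Prob[\hat\lambda<\lambda]&\le\Lambda^{-1/2}=\ell^{-4},\\
\Prob[\hat\lambda>\lambda]&\le\exp\big(-\ell^4/(1+\Gamma\ell^2)\big).
\end{align*}
The second probability is negligible. If $\hat\lambda<\lambda$, an occupied position is skipped and its ED complains. If all steps of a batch are correct, no ED complains. The mean energy on a check use is at least $9$ with a complaint and is $1$ without one, so a check is misread with negligible probability. Outside these negligible events, a batch is accepted exactly when all its steps are correct. Moreover, each attempt contains a step with $\hat\lambda<\lambda$ with conditional probability at most $1/\ell$.

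\emph{Duration.} A correct step either marks a new occupied position or passes $W$ empty positions. Hence, $n=\lceil((1+1/B)K+1)/\ell^3\rceil$ accepted batches suffice. By domination with a binomial variable and Hoeffding's inequality, $\lceil(1+1/B)n\rceil$ attempts contain $n$ accepted batches, except with negligible probability. The duration is then at most
\begin{equation*}
J\ell^2+\lceil(1+\tfrac1B)n\rceil(\ell^3+\ell^2)=\big((1+\tfrac1B)^2+o(1)\big)K,
\end{equation*}
which is below $\lfloor(1+\eta)K\rfloor$ for large $K$.

\emph{Energy.} An ED takes part only in attempts that start within $W\ell^3$ positions before its own. Except with negligible probability, no starting point is tried more than $\ell^2$ times. The strengths used by an ED therefore sum to at most $\ell^2+W\ell^5(\ell^3\Lambda^W+8\ell^2)$. This is a fixed power of $\ell$ and is below $KP$ for large $K$, so the energy limit is not reached.

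\emph{Counting.} We have shown that, with probability at least $1-K^{-10}$, \eqref{eq:Ma} holds and the marked positions are exactly the occupied ones. Condition only on a sounding outcome that satisfies \eqref{eq:Ma}, and let $\tilde K_a$ be the sum in \eqref{eq:est} evaluated at the true number of occupied positions. Place the holders of $a$ one at a time. When $u$ positions are occupied, the next ED increases $\tilde K_a$ by $M_a/(M_a-u)$ with probability $(M_a-u)/M_a$, and leaves it unchanged otherwise. The increment has conditional mean $1$ and conditional variance
\begin{equation*}
\frac{u}{M_a-u}\le\frac1{B-1}\le\eta.
\end{equation*}
Thus, the variables $\tilde K_a$ are independent, with means $K_a$ and variances at most $\eta K_a$. Also, $\tilde K_a\le2K$, so that $\hat K_a=\tilde K_a$ on the successful event. This gives the first term in \eqref{eq:hist}. On the remaining event, the error is at most $3K^2\max_a|\varphi(a)|$, which gives the second term.
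\end{IEEEproof}

\subsection{Optimality in Fading Channel}
The next lemma limits every protocol. It provides side information that makes a random subset of the EDs conditionally independent, at a cost of about $\log K$ bits for each ED that it names.

\begin{lemma}\label{lem:dec}\rm
Let $X_1,\dots,X_K$ be independent, fix $\alpha\in(0,1)$, and let $\A$ contain each ED independently with probability $\alpha$, independently of the data and the seed. Under Assumption~\ref{as:regime}, every protocol can be realized jointly with a random variable $Z$ such that:
\begin{enumerate}
\item $Z$ determines $\A$, $\omega$, $(X_k)_{k\notin\A}$, and $r_1,\dots,r_N$;
\item given $Z$, the vectors $X_k$, $k\in\A$, are independent;
\item uniformly over protocols,
\begin{equation}
I(X_\A;Z\,|\,\A,X_{\A^c})\le(1+o(1))\frac{\alpha}{1-\alpha}N\log K. \label{eq:info}
\end{equation}
\end{enumerate}
\end{lemma}
The proof of Lemma~\ref{lem:dec} is given in Appendix~\ref{app:dec}. Together, the two lemmas locate the threshold.

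\begin{theorem}\label{th:mv}\rm
Consider voting over the channel \eqref{eq:channel} under Assumption~\ref{as:regime}.
\begin{enumerate}
\item[(a)] If $\rho>1$, there are protocols with $\E[(\hat T_i-T_i)^2]=o(K)$, uniformly over all coordinates, all vote matrices, and all gains in $[P,\Gamma P]$. For independent uniform votes, the error rate of $\hat v_i=\sign(\hat T_i)$ tends to zero.
\item[(b)] If $\rho<1$ and the votes are independent and uniform, the error rate of every protocol is at least $c(\rho)-o(1)$, where $c(\rho)>0$ depends only on $\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sum}\rm
Let the entries $X_{k,i}$ be IID with finite variance, and let $\Delta^*$ be the infimum of the distortion over all protocols. Under Assumption~\ref{as:regime},
\begin{align}
\liminf_{K\to\infty}\Delta^*&\ge\sup_{0<\alpha<1}\alpha D\Big(\frac{\rho}{1-\alpha}\Big), \label{eq:lower}\\
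\limsup_{K\to\infty}\Delta^*&\le D(\rho). \label{eq:upper}
\end{align}
In particular, for entries from a finite alphabet with entropy $H$, $\Delta^*\to0$ if and only if $\rho\ge H$. For standard Gaussian entries, every limit point of $\Delta^*$ lies in
\begin{equation}
\Big[\frac{2^{-2\rho}}{e(1+2\rho\ln2)},\ 2^{-2\rho}\Big]. \label{eq:gauss}
\end{equation}
\end{theorem}
The proofs of both theorems are given in Appendix~\ref{app:th}.

The theorems have the following consequences. 1) For a vanishing error rate, the channel is worth as much as a noiseless shared link of $\log K$ bits per channel use on which all votes are written out. 2) The threshold does not depend on the SNR within the range of Assumption~\ref{as:regime}, nor on the misalignment $\Gamma$. 3) Part (a) of Theorem~\ref{th:mv} makes no assumption on the votes. Even if the data depend on the locations of the EDs, an MV with margin $|T_i|\ge\delta\sqrt K$ is found with probability tending to one for every fixed $\delta>0$. 4) By \eqref{eq:gauss}, the best distortion for Gaussian data decays exponentially in $\rho$, with the exponent of the distortion-rate function.

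\subsection{Convergence of Learning}
The convergence bound for FSK-MV in \cite{Sahin} has a gradient-noise term that does not decrease with $K$. With the tallies of Theorem~\ref{th:mv}, this term decreases as $1/\sqrt K$, as it does for an ideal MV \cite{Bernstein}. We use the standard assumptions of these works.

\begin{assumption}[Learning task]\label{as:learn}\rm
The loss satisfies $F\ge F^*$ and $F(w+z)\le F(w)+\nabla F(w)^{\rm T}z+\frac12\sum_iL_iz_i^2$ for all $w,z$. Given the model, the local stochastic gradients are independent and unbiased. The noise in their $i$th coordinate is unimodal and symmetric, with variance at most $\sigma_i^2/n_{\rm b}$.
\end{assumption}

\begin{corollary}\rm
In each round, let the EDs vote with the signs of their stochastic gradients, run the protocol of Theorem~\ref{th:mv}(a), and update $w^{(n+1)}=w^{(n)}-\gamma\hat v^{(n)}$. Under Assumptions~\ref{as:regime} and~\ref{as:learn} and for large $K$, $R$ rounds give
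\begin{align*}
&\Big(1-\frac9K\Big)\frac1R\sum_{n=0}^{R-1}\E\|\nabla F(w^{(n)})\|_1\\
&\quad\le\frac{F(w^{(0)})-F^*}{\gamma R}+\frac{\gamma\|L\|_1}2+\frac{2\sqrt6\,\|\sigma\|_1}{\sqrt{Kn_{\rm b}}}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Condition on the current model, let $g$ be its gradient, and suppose that $g_i\ne0$. By Gauss's inequality, as used in \cite{Bernstein}, each vote times $\sign(g_i)$ has mean at least $\mu=\min\{|g_i|\sqrt{n_{\rm b}}/(\sqrt3\sigma_i),\,2/3\}$. We have $\Var(T_i)\le K$, and $\E[(\hat T_i-T_i)^2]\le K/6$ for large $K$. Hence, $\E[(\hat T_i-\E T_i)^2]\le2K$. By Markov's inequality, the probability $\epsilon_i$ that $\hat v_i\ne\sign(g_i)$ is at most $\min\{2/(K\mu^2),\sqrt{2/K}/\mu\}$. Therefore,
\begin{equation*}
|g_i|\epsilon_i\le\frac{\sqrt6\,\sigma_i}{\sqrt{Kn_{\rm b}}}+\frac{9|g_i|}{2K}.
\end{equation*}
By smoothness, the expected change of $F$ is at most $-\gamma\|g\|_1+2\gamma\sum_i|g_i|\epsilon_i+\gamma^2\|L\|_1/2$. Summing over the rounds gives the result.
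\end{IEEEproof}

\subsection{Comparisons}
\subsubsection{Energy Averaging}
Suppose that the gains are equal, FSK-MV is repeated $m$ times, and the energy differences are averaged. The resulting unbiased estimate of $T_i$ has variance at least $K^2/(2m)$. A mean-squared error of $o(K)$ then requires $m/K\to\infty$, whereas the proposed scheme needs about $K/\log K$ channel uses.

\subsubsection{Decoding Before Voting}
By \eqref{eq:S}, the output has the same distribution as that of a single-user Rayleigh channel with input power $\sum_kG_{k,t}$. The capacity of that channel is at most $\log\log(KP)+O(1)$ \cite{Lapidoth}, also with feedback. At a fixed SNR, decoding all uniform votes therefore takes at least $(1-o(1))K/\log\log K$ channel uses per MV. Even with perfect CSI at the ES, the sum capacity is at most $\log(1+\Gamma KP)$. Thus, to first order, the proposed scheme is as fast without CSI as any scheme that decodes all votes with CSI at the ES.

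\subsubsection{Requirements}
As in FSK-MV, only energies are measured, so phase rotations caused by timing errors have no effect. In exchange for reliability, the scheme needs a bounded number of feedback bits per channel use on average, with feedback after every scanning step. It also needs short bursts whose strength is a power of $\log K$. Its constants are chosen for the proof, and we make no claim for moderate $K$.

\section{Concluding Remarks}
In this study, we show that $K/\log_2K$ channel uses per MV is the first-order threshold for a vanishing error rate with independent uniform votes, for fast Rayleigh fading with feedback and an average power constraint. The scheme that attains the threshold needs no CSI and tolerates arbitrary votes and unknown gains of bounded ratio. The converse covers all interactive protocols and extends to sums of IID real data.

Several cases are not settled here. The scheme does not return exact tallies, so it does not resolve every near tie or make all $q$ decisions correct simultaneously. The bounds in Theorem~\ref{th:sum} do not coincide at intermediate distortions. The converse also relies on the fading being independent across channel uses, and the threshold may change with correlated fading, several antennas, a peak power limit, or no feedback.

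\appendices
\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
\emph{An equivalent channel.} We generate each output by the following procedure, where the index $t$ is omitted. Let $\theta=\log K\ge2$ and
\begin{equation*}
Q=1+\sum_{k\notin\A}G_k.
\end{equation*}
Call an ED \emph{heavy} if $k\in\A$ and $G_k>\theta Q$. For a heavy ED, set $\lambda_k=\lfloor\log(G_k/Q)\rfloor\ge1$ and $b_k=2^{\lambda_k}Q$. For all other EDs, set $\lambda_k=b_k=0$. Define
\begin{equation*}
Q'=Q+\sum_kb_k,\qquad y_k=\mathbb{I}[k\in\A]\,\frac{G_k-b_k}{Q'},
\end{equation*}
and $y=\sum_ky_k$. Then $S=Q'(1+y)$. For a heavy ED, $0\le y_k\le1$. For any other ED in $\A$, $y_k\le G_k/Q\le\theta$.

Draw a unit-mean exponential variable $\tau$. Given $\tau$, draw independent Poisson counts $c_k$ with means $\tau y_k$. Let $|r|^2/Q'$ be the sum of $1+\sum_kc_k$ fresh unit-mean exponential variables, and give $r$ an independent uniform phase. For $s\ge0$,
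\begin{align*}
\E\big[e^{-s|r|^2/Q'}\big]&=\frac1{1+s}\,\E\big[e^{-\tau ys/(1+s)}\big]\\
&=\frac1{1+s(1+y)}.
\end{align*}
Thus, given $\A$, the data, the seed, and all earlier variables, $r$ is $\mathcal{CN}(0,S)$. Since $S$ does not depend on $\A$, the data, the seed, and the outputs have the joint distribution of the original protocol, and they are independent of $\A$.

Let $V_{k,t}=(\lambda_{k,t},c_{k,t})$. We take $Z$ to consist of $\A$, $\omega$, $X_{\A^c}$, and all $\tau_t$, $V_{k,t}$, and $r_t$. The first claim is immediate.

\emph{Conditional independence.} Fix a value of $Z$. It determines every $Q_t$, $b_{k,t}$, and $Q'_t$, and it makes $G_{k,t}$ a function of $X_k$ alone. The likelihood of $Z$ is a product over $t$ of the following factors: the density of $\tau_t$; for each $k\in\A$, the indicator that $G_{k,t}$ produces $\lambda_{k,t}$ times the Poisson probability of $c_{k,t}$; and the density of $r_t$ given $Q'_t$ and the counts. Each factor depends on at most one $X_k$ with $k\in\A$. The prior is a product, so the posterior is a product. This is the second claim.

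\emph{The number of non-empty messages.} Condition on $\A$, the data, the seed, and the past. The count $c_k$ is geometric with mean $y_k$, so that $\Prob[c_k>0]=y_k/(1+y_k)$. For an ED in $\A$ that is not heavy, this is at most $G_k/(G_k+Q)$. For a heavy ED, $1\le(1+1/\theta)G_k/(G_k+Q)$. In all cases,
\begin{align}
\Prob[V_k\ne0]&\le\Big(1+\frac1\theta\Big)\mathbb{I}[k\in\A]\frac{G_k}{G_k+Q}, \label{eq:named}\\
\E[c_k]=y_k&\le(1+\theta)\,\Prob[V_k\ne0]. \label{eq:count}
\end{align}
The variables $G_1,\dots,G_K$ are independent of $\A$, so we can fix them and average over $\A$ alone. Moving the $k$th ED out of $\A$ changes $Q$ into $Q+G_k$. Therefore,
\begin{align}
&\sum_k\E\Big[\mathbb{I}[k\in\A]\frac{G_k}{G_k+Q}\Big]\nonumber\\
&\qquad=\frac\alpha{1-\alpha}\E\Big[\sum_{k\notin\A}\frac{G_k}{Q}\Big]\le\frac\alpha{1-\alpha}. \label{eq:switch}
\end{align}
Let $V=(\lambda,c)$ and $G$ denote $V_{k,t}$ and $G_{k,t}$ at a uniformly random pair $(k,t)$, and let $p=\Prob[V\ne0]$. By \eqref{eq:named} and \eqref{eq:switch},
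\begin{equation*}
p\le p_0\triangleq\Big(1+\frac1\theta\Big)\frac{\alpha}{(1-\alpha)K}.
\end{equation*}

\emph{Information.} The seed and the variables $\tau_t$ are independent of the data. Given the past and $(V_{k,t})_k$, so is $r_t$. By the chain rule and the concavity of entropy,
\begin{equation}
I(X_\A;Z\,|\,\A,X_{\A^c})\le\sum_{k,t}H(V_{k,t})\le NK\,H(V). \label{eq:chain}
\end{equation}
If $p=0$, there is nothing to prove. Otherwise, \eqref{eq:count} gives $\E[c\,|\,V\ne0]\le1+\theta$. We have $\lambda\le\log(1+G)$, and the power constraint gives $\E[G]\le\Gamma P$. By Jensen's inequality, $\E[\lambda\,|\,V\ne0]\le\log(1+\Gamma P/p)$.

A non-negative integer variable with mean $m$ has entropy at most $\log(e(1+m))$, and the binary entropy of $p$ is at most $p\log(e/p)$. Consequently,
\begin{equation}
H(V)\le p\log\frac{e^3(2+\theta)\big(1+\log(1+\Gamma P/p)\big)}{p}. \label{eq:HV}
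\end{equation}
The derivative of the right side with respect to $p$ is at least $\log(4e^3)-\log e-(\log e)^2>0$ on $(0,1]$. Hence, we may replace $p$ by $p_0$. By Assumption~\ref{as:regime}, the logarithm in \eqref{eq:HV} is then $(1+o(1))\log K$. Substituting into \eqref{eq:chain} gives \eqref{eq:info}.\hfill\IEEEQED

\section{Proofs of Theorems~\ref{th:mv} and~\ref{th:sum}}\label{app:th}
\emph{Theorem~\ref{th:mv}(a).} Fix $\eta\in(0,1)$ with $1+\eta<\rho$. Split the coordinates into blocks of $m=\lfloor\log(K/\ell^3)\rfloor=(1-o(1))\log K$ votes, and run the routine once per block. This takes at most
\begin{equation*}
\lceil q/m\rceil(1+\eta)K=(1+\eta+o(1))\frac{Kq}{\log K}\le N
\end{equation*}
channel uses for large $K$. Each run is allotted at least $K$ channel uses and spends at most $K$ units of energy per ED, so the power constraint holds.

Let $\varphi(a)\in\{-1,1\}$ be the vote for the $i$th coordinate in the symbol $a$, and set $\hat T_i=\sum_a\varphi(a)\hat K_a$. Lemma~\ref{lem:hist} gives $\E[(\hat T_i-T_i)^2]\le\eta K+1/K$. Since this holds for every small $\eta$ once $K$ is large, letting $\eta$ decrease slowly with $K$ gives $o(K)$.

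For uniform votes and any fixed $\delta>0$, a wrong decision requires $|T_i|\le\delta\sqrt K$ or $|\hat T_i-T_i|\ge\delta\sqrt K$. The first event has probability at most $\delta+o(1)$ by the central limit theorem. The second has probability $o(1)$ by Markov's inequality. Hence, the error rate tends to zero.

\emph{Upper bound \eqref{eq:upper}.} Fix $\rho'>0$ and $\eta\in(0,1)$ with $(1+\eta)\rho'<\rho$. Choose a quantizer in a fixed dimension $d$ with at most $2^{d\rho'}$ cells and distortion at most $D(\rho')+\eta$, and use the cell centroids as its outputs $U_{k,i}$. If necessary, pad the data with fewer than $d$ independent dummy entries.

Let a symbol consist of $\lfloor m/(d\rho')\rfloor$ quantizer indices. The runs of the routine then take at most $((1+\eta)\rho'+o(1))Kq/\log K\le N$ channel uses. The quantization errors have zero mean and are independent across EDs. They therefore contribute at most $D(\rho')+\eta+o(1)$ to $\Delta$.

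The centroids form a fixed finite set and satisfy $\E[U_{k,i}^2]\le\E[X^2]$. By Lemma~\ref{lem:hist}, each sum $\sum_kU_{k,i}$ is estimated with mean-squared error at most $\eta K\E[X^2]+O(1/K)$. By Minkowski's inequality,
\begin{equation*}
\limsup\sqrt\Delta\le\sqrt{D(\rho')+\eta}+\sqrt{\eta\E[X^2]}.
\end{equation*}
Letting $\eta\to0$ and $\rho'\to\rho$ proves \eqref{eq:upper}.

\emph{Lower bound \eqref{eq:lower}.} Take $Z$ from Lemma~\ref{lem:dec}. By its first two claims,
\begin{equation}
\Var(T_i|Z)=\sum_{k\in\A}\Var(X_{k,i}|Z). \label{eq:add}
\end{equation}
For each value $A$ of $\A$, let $I_{k,i}(A)=I(X_{k,i};Z\,|\,\A=A)$. The entries are independent, and $X_{A^c}$ is a part of $Z$ that is independent of $X_A$. Thus,
\begin{equation*}
\sum_{k\in A}\sum_iI_{k,i}(A)\le I(X_A;Z\,|\,\A=A,X_{A^c}).
\end{equation*}
Also, $\E[\Var(X_{k,i}|Z)\,|\,\A=A]\ge D(I_{k,i}(A))$. The weights $\Prob[\A=A]/(\alpha Kq)$ on the triples $(A,k,i)$ with $k\in A$ sum to one. By \eqref{eq:add}, the convexity and monotonicity of $D$, and \eqref{eq:info},
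\begin{align}
\frac1{Kq}\sum_i\E[\Var(T_i|Z)]&\ge\alpha D\Big(\frac{I(X_\A;Z\,|\,\A,X_{\A^c})}{\alpha Kq}\Big)\nonumber\\
&\ge\alpha D\Big(\frac\rho{1-\alpha}\Big)-o(1). \label{eq:var}
\end{align}
Every estimate formed by the ES is a function of $Z$, so \eqref{eq:lower} follows.

For a finite alphabet, $D(R)=0$ for $R\ge H$, and $D(R)>0$ for $R<H$ by Fano's inequality. If $\rho<H$, we choose $\alpha$ with $\rho/(1-\alpha)<H$, which proves the stated threshold. For standard Gaussian entries, $D(R)=2^{-2R}$, and $\alpha=1/(1+2\rho\ln2)$ gives \eqref{eq:gauss}.

\emph{Theorem~\ref{th:mv}(b).} Choose $\alpha$ with $\rho/(1-\alpha)<1$, and let $v=\frac\alpha3D(\rho/(1-\alpha))>0$. Draw the coordinate $i$ uniformly at random, and write $\mu_i=\E[T_i|Z]$ and $s_i^2=\Var(T_i|Z)$.

By \eqref{eq:var}, $\E[s_i^2]\ge2vK$ for large $K$. Since $s_i^2\le K$, we have $\Prob[s_i^2\ge vK]\ge v$. Since $\E[\mu_i^2]\le K$, we have $\Prob[\mu_i^2>2K/v]\le v/2$. Hence, with probability at least $v/2$,
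\begin{equation*}
s_i^2\ge vK\qquad\text{and}\qquad|\mu_i|/s_i\le\sqrt2/v.
\end{equation*}

Given $Z$, $T_i-\mu_i$ is a sum of independent centered variables bounded by $2$. By the Berry--Esseen theorem \cite{Feller}, the conditional distribution function of $(T_i-\mu_i)/s_i$ is uniformly within $O(1/s_i)$ of $\Phi$. On the event above, each sign of $T_i$ therefore has conditional probability at least $\Phi(-\sqrt2/v)-o(1)$. The decision $\hat v_i$ is a function of $Z$, so the error rate is at least $\frac v2\Phi(-\sqrt2/v)-o(1)$.\hfill\IEEEQED

\end{document}
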